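# Undecidability of the Choice of Technique in the Nonconcave RSS Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zaslavski showed that two inequalities on the technology of the Robinson–Solow–Srinivasan model guarantee good programs that invest in one type of machine, even when utility is not concave. We prove that these inequalities cannot be improved to a decidable necessary and sufficient condition on the technology and the utility. We construct a fixed technology with eight types of machines which satisfies the first inequality strictly and misses the second by an arbitrarily small margin. To each Turing machine we assign a strictly increasing, rational, piecewise linear utility. If the Turing machine never halts, the one-type golden-rule program is good and is the only optimal program from its initial stock. If it halts, every good program invests in all eight types infinitely often. For rational piecewise linear utilities, the existence of good Stiglitz production programs is exactly as hard to decide as non-halting.

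**Keywords:** choice of technique; golden rule; good program; Stiglitz production program; undecidability

**MSC:** 49J99; 91B55; 03D35

## 1. Introduction and Preliminaries

The model of Robinson [1], Solow [2] and Srinivasan [3] (the RSS model) asks which machines a planner should build. Stiglitz [4] proposed building one type only. Khan and Mitra [5] analyzed this proposal for concave utility. They showed that one type, the golden-rule type, suffices in the long run, although investing only in that type need not be optimal during the transition. Zaslavski [6] proved that good programs exist without concavity; see also [7]. In [8] he gave two inequalities on the technology under which a good program investing in one type exists for every continuous strictly increasing utility.

We show how far this result can be improved. For one fixed technology, arbitrarily close to those covered by [8], no algorithm can tell from the utility whether such a program exists.

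Boldrin and Montrucchio [9] obtained arbitrary smooth optimal dynamics by designing the return function of a heavily discounted growth model. Undecidable questions are known in macroeconomics [10] and in control theory [11]. Recent examples are reachability for linear systems with nonconvex control sets [12] and stability of linear model predictive control [13]. These results do not cover the present setting, where the feasible set is fixed and convex and only an increasing function of one variable may be chosen. We know of no earlier undecidability result for the RSS model.

Our proof uses four known devices: the value losses of Gale [14] and Brock [15], a word that is read as it is produced, as in Post's systems [16], the coding of words by numbers [17], and restarting a computation to obtain an average reward [18].

We follow the notation of [8]. The inner product of $u$ and $v$ is $uv$, the $i$th unit vector is $e(i)$, $e=(1,\dots,1)$, and $s^+=\max\{s,0\}$. A *technology* consists of vectors $a,b\in R^n$ with positive coordinates and a number $d\in(0,1]$. A *program* is a sequence $\{x(t),y(t)\}_{t=0}^\infty$ in $R^n_+\times R^n_+$ such that
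$$z(t):=x(t+1)-(1-d)x(t)\ge0,\qquad y(t)\le x(t),\qquad az(t)+ey(t)\le1 .$$
Here $x(t)$ is the stock of machines, $y(t)$ is the part in use, $z(t)$ is investment, and $c(t)=by(t)$ is consumption. Finite programs are defined in the same way. The utility $w:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing.

Let $U(x_0,T)$ be the maximum of $\sum_{t=0}^{T-1}w(c(t))$ over programs with $x(0)=x_0$. Let $\widehat U(M_0,T)$ be the maximum over programs with $x(0)\le M_0e$. For $M_0>\max_i(da_i)^{-1}$, put
$$\mu=\lim_{T\to\infty}\widehat U(M_0,T)/T .$$
A program is *good* if the sums $\sum_{t=0}^{T-1}(w(c(t))-\mu)$ are bounded below, and *bad* if they tend to $-\infty$.

**Theorem 1** ([6]; see [8], Theorems 1 and 3 and Proposition 3). *The limit $\mu$ exists, is finite and does not depend on $M_0$. A good program starts from every initial stock. Every program is good or bad.*

Fix a type $\sigma$. A *Stiglitz production program* is a program with $z_i(t)=0$ for all $t$ and all $i\ne\sigma$.

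**Theorem 2** (part of [8], Theorem 5). *Suppose that, for all $i$,*
$$b_\sigma/a_\sigma\ge b_i/a_i\qquad\text{and}\qquad a_\sigma\ge a_i. \tag{1}$$
*Then a good Stiglitz production program starts from every initial stock.*

## 2. The Main Results

Let $\mathcal W$ be the set of utilities with finitely many affine pieces, all of whose breakpoints and coefficients are rational. Turing machines are always started on an empty tape.

**Theorem 3.** *For every $\kappa>0$ there is a rational technology with $n=8$, $d=1/2$, $\sigma=8$, $a_8=4$ and $b_8=1$ such that, for $i\le7$,*
$$|a_i-4|<\kappa,\quad |b_i-1|<\kappa,\quad \frac{b_i}{a_i}<\frac{b_8}{a_8},\quad \frac{b_i}{1+da_i}<\frac{b_8}{1+da_8}=\frac13, \tag{2}$$
*and an algorithm that assigns to each Turing machine $\mathcal M$ a utility $w=w_{\mathcal M}\in\mathcal W$ with the following properties.*

*(i) If $\mathcal M$ does not halt, then $\mu=w(1/3)$ and a good Stiglitz production program starts from every initial stock.*

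*(ii) If $\mathcal M$ halts, then $\mu>w(1/3)$ and every good program invests in each of the eight types infinitely often. In particular, every Stiglitz production program is bad.*

The last inequality in (2) says that $\sigma$ is also the golden-rule type of [5]. The theorem rests on the next lemma, which is proved in Section 3.

**Lemma 1.** *For every $\kappa>0$ there are a technology as described in Theorem 3 and an algorithm that assigns to each $\mathcal M$ a utility $w\in\mathcal W$ with $w(1/3)=100$ such that:*

*(a) if $\mathcal M$ halts, some periodic program has average utility greater than $100$;*

*(b) if $\mathcal M$ does not halt, every program satisfies*
$$\sup_T\ \sum_{t=0}^{T-1}(w(c(t))-100)<\infty; \tag{3}$$

*(c) in both cases, (3) holds for every program in which $x_i(t)\to0$ for some $i$.*

**Proof of Theorem 3.** From any initial stock, take $y=0$ and $z=e(8)/4$ in the first two periods. Then $x_8(2)\ge3/8$. Afterwards take $y=e(8)/3$ and $z=e(8)/6$, which keeps $x_8\ge1/3$. This Stiglitz production program has utility $100$ in every period $t\ge2$, so $\mu\ge100$.

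If $\mathcal M$ does not halt, applying (b) to a good program gives $\mu\le100$. The program just described is then good.

If $\mathcal M$ halts, (a) gives $\mu>100$. A program that invests in type $i$ only finitely often has $x_i(t)\to0$, so it is bad by (c). □

There is a matching upper bound. Let $\mu_\sigma\le\mu$ be the constant $\mu$ of the economy that has only type $\sigma$.

**Proposition 1.** *Given a rational technology, a type $\sigma$ and $w\in\mathcal W$, one can compute $\mu$ and $\mu_\sigma$ to any prescribed accuracy. Good Stiglitz production programs start from all initial stocks if and only if $\mu_\sigma=\mu$.*

**Proof.** Take a rational $M_0>\max_i(da_i)^{-1}$. No program leaves the set $\{x\le M_0e\}$, so $\widehat U(M_0,T)$ is subadditive in $T$. Additional machines can be left idle, so $U(0,T)$ is superadditive. Hence
$$U(0,T)/T\le\mu\le\widehat U(M_0,T)/T .$$
Both bounds tend to $\mu$ by Theorem 1. Each is computed by solving finitely many linear programs, one for each assignment of affine pieces of $w$ to periods. The same applies to $\mu_\sigma$.

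A good Stiglitz production program from the zero stock is a program of the one-type economy, so its existence gives $\mu_\sigma=\mu$. Conversely, if $\mu_\sigma=\mu$, take a good program of the one-type economy from the zero stock and leave any initial machines idle. □

**Corollary 1.** *For rational technologies and $w\in\mathcal W$, deciding whether good Stiglitz production programs start from all initial stocks is $\Pi^0_1$-complete, that is, many-one equivalent to non-halting. It remains so for the fixed technology of Theorem 3.*

**Proof.** By Proposition 1, the instances with $\mu_\sigma<\mu$ can be enumerated. Theorem 3 gives the reduction from non-halting. □

Let $|w|$ be the number of bits in the description of $w$.

**Corollary 2.** *Fix the technology of Theorem 3 and a computable function $f$ with positive integer values. There is $w\in\mathcal W$ such that*
$$100=\mu_\sigma<\mu<100+1/f(|w|)$$
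*and no periodic program of period at most $f(|w|)$ has average utility above $100$.*

**Proof.** For $w=w_{\mathcal M}$ we have $\mu_\sigma=100$, by Lemma 1(c) and the proof of Theorem 3. Put $F=f(|w|)$ and compute $\mu$ with error less than $1/(3F)$. Accept $\mathcal M$ if the result exceeds $100+1/(2F)$, or if linear programming finds a program of period at most $F$ with average utility above $100$. Only halting machines are accepted. Since halting is undecidable, some halting machine is rejected, and its utility has the stated properties. □

## 3. Proof of Lemma 1

The utility will give a large reward to a consumption peak that can recur only once in nine periods. Between peaks, efficient production makes consumption reveal the stocks of types $1,\dots,7$, so the utility can restrict these stocks. Type 1 records a vertex of a finite graph, and the pairs of types $(2,3)$, $(4,5)$, $(6,7)$ store three real numbers. The labor constraint and the irreversibility of investment force these numbers to follow a linear recursion. A halting computation earns a small bonus, while a forged one costs at least as much as it earns.

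### 3.1. The Technology and Its Prices

Fix an integer $N\ge3$, and put $\theta=2^{-9}$, $\nu=\theta^N$ and $l_8=\rho_8=1$. For $j=7,\dots,1$ define
$$l_j=l_{j+1}-\Delta_j,\qquad \rho_j=l_{j+1}-\Delta_j/2,\qquad \alpha_j=\rho_j/(1-\nu),$$
where $\Delta_j$ solves the linear equation
$$\frac{(19/2-j)\Delta_j}{1-\theta}=\frac{\nu\alpha_j}{\theta}. \tag{4}$$
Each $\Delta_j$ is rational and $0<\Delta_j\le\nu/\theta$. Hence, for $j\le7$,
$$0.99<l_j<\rho_j<l_{j+1}\le1,\qquad 0.99<\alpha_j<1.01 .$$

Define wages $p_t$ and consumption prices $q_t$, both of period 9, by
$$p_0=1,\quad q_0=1023,\qquad p_t=2^t,\quad q_t=2^t\rho_{9-t}\quad(1\le t\le8).$$
Put
$$\pi_i(t)=\sum_{s\ge t}2^{t-s}(q_s-p_sl_i)^+,\qquad k_i=\pi_i(1).$$
Summing the geometric series gives
$$k_i=\frac2{1-\theta}\Big(\sum_{j=i}^8(\rho_j-l_i)+\theta(1023-l_i)\Big).$$
Thus $k_8=4$ and
$$k_j-k_{j+1}=\frac{2(17/2-j+\theta)}{1-\theta}\,\Delta_j>2\Delta_j .$$
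It follows that $4<k_i<5$ and $l_i+k_i/2>3$ for $i\le7$.

The technology is $d=1/2$, $b_i=1/l_i$, $a_i=k_i/l_i$. It satisfies (2) when $N$ is large, and we fix such an $N$.

Write $X_i=b_ix_i$, $Y_i=b_iy_i$, $Z_i=b_iz_i$ and $S_j=X_1+\dots+X_j$. Programs are then described by
$$X(t+1)=X(t)/2+Z(t),\quad Z\ge0,\quad 0\le Y\le X,\quad kZ+lY\le1,\quad c=eY .$$
Unmarked quantities below are taken at time $t$. We have
$$1+kX(t)-kX(t+1)-3c=(1-kZ-lY)+\tfrac12k(X-Y)+\sum_i(l_i+\tfrac12k_i-3)Y_i\ge0. \tag{5}$$
Since $\pi_i(t)=(q_t-p_tl_i)^++\pi_i(t+1)/2$, we also have
$$q_tc+\pi(t+1)X(t+1)-\pi(t)X(t)=p_t-\delta(t), \tag{6}$$
where
$$\begin{aligned}\delta(t)={}&p_t(1-kZ-lY)+\sum_i(p_tk_i-\pi_i(t+1))Z_i\\&+\sum_i\big[(q_t-p_tl_i)^+(X_i-Y_i)+(p_tl_i-q_t)^+Y_i\big].\end{aligned} \tag{7}$$
For $0\le t\le8$, the recursion for $\pi$ gives
$$p_tk_i-\pi_i(t+1)=2^{t+1}\sum_{s=1}^t(\rho_{9-s}-l_i)^+ . \tag{8}$$
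This number is zero if $t=0$ or $i=8$, and positive otherwise. In particular, every term in (7) is nonnegative.

Finally, $\pi_i(0)=1023-l_i+k_i/2$. Hence $\pi_8(0)=1024$ and, by (4), $\pi_j(0)-\pi_{j+1}(0)=\nu\alpha_j/\theta$. Put
$$s_j=2^{9-j}c(9-j),\qquad j=1,\dots,8. \tag{9}$$
Summing (6) over $t=0,\dots,8$ yields
$$\begin{aligned}1023\,c(0)+\sum_{j=1}^8\rho_js_j&+1024\,(S_8(9)-S_8(0))\\&+\frac\nu\theta\sum_{j=1}^7\alpha_j(S_j(9)-S_j(0))=511-\sum_{t=0}^8\delta(t).\end{aligned} \tag{10}$$

### 3.2. Encoding a Computation

For $i=1,2,3$ define a linear map of $R^3$ by
$$A_ir=\theta r+(\nu-\theta)(r_1+r_2+r_3)e(i).$$
It multiplies the two coordinates other than the $i$th by $\theta$, and the sum of all coordinates by $\nu$. In the $\ell^1$ norm, $\|A_ir\|\le\|r\|/2$.

**Lemma 2.** *From $\mathcal M$ one can compute a finite directed graph $G$ without parallel edges, distinct vertices $v_-,v_+$, colors $\phi(v)\in\{1,2,3\}$ and rational edge labels $\iota(u,v)$ with the following properties. No edge enters $v_-$, no edge leaves $v_+$, $\phi(v_\pm)=3$, and $\phi(v)\equiv\phi(u)+1\pmod 3$ on every edge $(u,v)$. Define the output of a walk from $v_-$ to $v_+$ by starting with $r=0$ and applying*
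$$r\mapsto A_{\phi(v)}r+\iota(u,v)e(\phi(v)) \tag{11}$$
*on each edge $(u,v)$. If $\mathcal M$ halts, some output has $r_1=0<r_2$. Otherwise every output has $r_2\le|r_1|$.*

**Proof.** We may assume that $\mathcal M$ has a one-sided tape. Write its configuration after $t$ steps as a word $W_t$ of length $t+2$, with the state attached to the scanned letter. The last letter of $W_{t+1}$ is blank. Each other letter is determined by the letters of $W_t$ in the same and adjacent positions.

Consequently there is a deterministic finite transducer which, on reading $W_t\#$, writes $W_{t+1}\#$ and returns to its initial state. It stays one letter behind its input and writes the last three letters when it reads $\#$. We modify it so that a letter carrying the halting state sends it to a new absorbing state $\dagger$, in which it writes nothing. We also add a filler letter $0$, on which it keeps its state and writes nothing. Finally, we pad the word written at each step with zeros to length $N$. Number the letters $0,\dots,\Gamma$.

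Let $g_0$ be $W_0\#$ padded to length $N$. For an input word $\zeta$, let $g_j$ be the word written on reading $\zeta_j$. The word $g_0\cdots g_{j-1}$ has length $Nj\ge j$ and depends only on $\zeta_1\cdots\zeta_{j-1}$. Hence exactly one infinite input $\xi$ satisfies $\xi=g_0g_1g_2\cdots$.

By induction, $\xi$ with its zeros erased reads $W_0\#W_1\#\cdots$ through the first halting configuration, or forever if there is none. So the transducer reaches $\dagger$ on $\xi$ if and only if $\mathcal M$ halts. In that case $\xi$ has finitely many nonzero letters.

Choose $n_0\ge1$ with $\tau=\theta^{3n_0}\le1/(2\Gamma+1)$, and put $\langle\zeta\rangle=\sum_j\zeta_j\tau^j$. For a word $\zeta$ of length $T$ that leads to $\dagger$, put
$$E=\langle g_0\cdots g_T\rangle-\langle\zeta\rangle .$$
If $\mathcal M$ halts, a long prefix of $\xi$ has $E=0$. If $\mathcal M$ does not halt, $\zeta$ first differs from $\xi$ in some position $j\le T$. The word $g_0\cdots g_T$ agrees with $\xi$ in its first $j$ positions, so
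$$|E|\ge\tau^j\Big(1-\frac{\Gamma\tau}{1-\tau}\Big)\ge\tau^T/2. \tag{12}$$

Let $A=(A_3A_2A_1)^{n_0}$ and
$$f_1=(\theta^2,\theta\nu,\nu^2),\quad f_2=(-\theta^2,-\theta\nu,\theta^2+\theta\nu),\quad f_3=(0,\theta^2,-\theta^2).$$
Direct computation gives $A_3A_2A_1f_1=\nu^3f_1$, and the coordinates of $f_2$ and of $f_3$ sum to zero. Thus
$$Af_1=\tau^Nf_1,\qquad Af_2=\tau f_2,\qquad Af_3=\tau f_3 .$$

Form a graph whose vertices are $v_-$, $v_+$ and the states of the transducer. Its edges carry vector labels:

- an edge from $v_-$ to $\dagger$ has label $f_3$;
- each transition reading a letter $j$ and writing a word $g$ gives an edge in the reverse direction, with label $\langle g\rangle f_1+jf_2$;
- an edge from the initial state to $v_+$ has label $\langle g_0\rangle f_1$.

Let an edge with label $f$ act by $r\mapsto Ar+f$. Walks from $v_-$ to $v_+$ correspond to words $\zeta$ leading to $\dagger$. Such a walk carries $0$ to
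$$r=\langle g_0\cdots g_T\rangle f_1+\langle\zeta\rangle f_2+\tau^{T+1}f_3 .$$
Therefore $r_1=\theta^2E$ and $r_2=\theta\nu E+\theta^2\tau^{T+1}$. If $E=0$, then $r_1=0<r_2$. If (12) holds, then $r_2\le(\nu/\theta+2\tau)|r_1|\le|r_1|$.

To obtain $G$, give these vertices color 3 and subdivide each edge into $3n_0$ edges whose heads have colors $1,2,3,\dots,1,2,3$. The vectors $A_3A_2e(1)$, $A_3e(2)$, $e(3)$ form a triangular matrix with diagonal $\theta^2,\theta,1$, so they are a basis. Label the last three edges of each path with the coordinates of $f$ in this basis, and the other edges with zero. The maps (11) along the path then compose to $r\mapsto Ar+f$. □

### 3.3. The Utility

Number the vertices of $G$ by $1,\dots,V$ and put
$$\omega=\nu/100,\qquad m_v=10^{-3}+\omega^v,\qquad \varepsilon=\omega^{V+1}/1000,\qquad \varepsilon_0=\theta^2\varepsilon/10 .$$
Distinct numbers $m_v$ differ by more than $1000\varepsilon$.

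Multiply all labels by a positive rational number so that $|\iota(u,v)|\le\varepsilon_0/2$. Lemma 2 remains valid, and $\|r\|\le\varepsilon_0$ along every walk started with $r=0$. We also introduce a *return edge* $(v_+,v_-)$, which is not regarded as an edge of $G$.

For each vertex $v$, each $i\in\{1,2,3\}$ and each $j\le7$, put
$$B^v_1=m_v,\qquad B^v_{2i}=B^v_{2i+1}=\varepsilon\,\theta^{(\phi(v)-i)\bmod3},\qquad s^v_j=B^v_1+\dots+B^v_j .$$
Then $B^v_j\ge10\varepsilon_0$. On each edge $(u,v)$ of $G$,
$$B^v_{2i}=\theta B^u_{2i}\qquad\text{if }i\ne\phi(v). \tag{13}$$

Let $J_i(v)=\{0\}$ if $v=v_-$ or if $(i,v)=(1,v_+)$. Otherwise let $J_i(v)=[-\varepsilon_0,\varepsilon_0]$. Define
$$F_j=\{s^v_j:\ v\le V\}\qquad(j=1,3,5,7),$$
$$F_{2i}=\{s^v_{2i}+r/\alpha_{2i}:\ v\le V,\ r\in J_i(v)\}\qquad(i=1,2,3).$$
Put $\gamma=0.4995$ and $\bar s=511-1023\gamma=0.0115$. Let $F_8$ consist of the numbers
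$$\bar s-\sum_{j=1}^7\alpha_j(s^v_j-\nu s^u_j)-\iota,$$
where either $(u,v)$ is an edge of $G$ and $\iota=\iota(u,v)$, or $(u,v)$ is the return edge and $|\iota|\le\varepsilon_0$.

For $j\le7$, a point of $F_j$ associated with $v$ lies within $7\varepsilon$ of $m_v$, and $F_j\subset[0.001,0.0011]$. Also $F_8\subset[0.003,0.005]$. So the sets
$$K_t=2^{-t}F_{9-t},\qquad t=1,\dots,8,$$
satisfy $\max K_{t+1}<\min K_t$. Let $K$ be their union.

Cut $[0,0.32]$ at the midpoints of the seven gaps $(\max K_{t+1},\min K_t)$. Let $\bar w$ be the continuous function with $\bar w(0)=1$ and slope $q_t$ on the piece containing $K_t$. Write $\bar w(c)=q_tc+h_t$ on that piece. Since $q_1=2$ and $q_{t+1}-q_t>3/2$, the function $\bar w$ is concave, and $1\le h_t\le\bar w(0.32)<2.1$.

Put $\gamma'=0.49948$ and $H=900-\bar s-\sum_{t=1}^8h_t\in(880,900)$. Let $w_0$ be the continuous function with
$$w_0(c)=\begin{cases}\bar w(c)-\operatorname{dist}(c,K),&0\le c\le0.32,\\100+c-1/3,&1/3\le c\le\gamma',\\H+c-\gamma,&c\ge\gamma,\end{cases}$$
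which is affine on the two remaining intervals. It is positive and its slopes are at least 1. Moreover,
$$w_0(c)\le q_tc+h_t-\tfrac12\operatorname{dist}(c,K_t)\qquad(c\le0.32,\ 1\le t\le8), \tag{14}$$
$$w_0(c)\le H+1023(c-\gamma)-|c-\gamma|\qquad(c\ge\gamma'). \tag{15}$$
To see (14), note that $q_tc+h_t-w_0(c)$ equals $\operatorname{dist}(c,K_t)$ on the piece containing $K_t$. It grows at rate at least $1/2$ as $c$ moves away from that piece. Inequality (15) holds because the slope on $[\gamma',\gamma]$ exceeds $1024$. Equality holds in (14) on $K_t$ and in (15) at $\gamma$.

Finally, put $c^*=2^{-5}s^{v_+}_4$ and
$$\chi(c)=\big(\min\{c-c^*,\ c^*+2\varepsilon_0-c\}\big)^+,\qquad w=w_0+\eta\chi .$$
The rational number $\eta\in(0,1/2]$ is chosen in Section 3.6 and depends only on $N$. Thus $w\in\mathcal W$, $w(1/3)=100$, and $w$ is computable from $\mathcal M$.

### 3.4. Peaks and Blocks

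Every program satisfies $kX(t+1)\le kX(t)/2+1$. In proving (3) we may discard an initial segment, so we assume that
$$kX(t)\le2+10^{-5}\qquad\text{for all }t\ge0. \tag{16}$$

Call a period *low* if $c(t)\le0.32$, and a *peak* if $c(t)\ge\gamma'$. The difference $(w(c)-100)-(c-1/3)$ is at most $-97$ in low periods, at most $800$ at peaks, and at most $0$ in other periods.

For an interval $I$ of periods, write $\Sigma(I)=\sum_{t\in I}(w(c(t))-100)$. If $I$ contains $n_-$ low periods and $n_+$ peaks, then (5) and (16) give
$$\Sigma(I)\le1-97n_-+800n_+ . \tag{17}$$

Since $k_i\ge4$ and $l_i>0.99$,
$$1-2S_8(t+1)\ge\tfrac12\big(1-2S_8(t)\big)+\tfrac12\cdot0.99\,c(t).$$
By (16), $1-2S_8(0)\ge-5\cdot10^{-6}$. At a peak, $1-2S_8(t)\le1-2\gamma'=0.00104$. Therefore every peak $t$ satisfies
$$\sum_{j=1}^t2^{9-j}c(t-j)<0.55 . \tag{18}$$
In particular, any period at most eight steps before a peak is low.

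A *block* consists of the periods after one peak, up to and including the next peak. It has at least nine periods, and we call it *standard* if it has exactly nine.

A nonstandard block contains at least nine low periods. Otherwise it would begin with $i\ge1$ periods that are not low, followed by eight low periods and a peak. Counting also the preceding peak, the sum in (18) would be at least
$$0.32(2-2^{1-i})+2^{-i}\gamma'>0.56,$$
a contradiction. Hence $\Sigma(I)\le-72$ for a nonstandard block $I$, by (17).

Number the periods of a standard block by $1,\dots,9$, and evaluate (7) with this numbering. Define its *loss* and its *bonus* by
$$L=\sum_{t=1}^9\delta(t)+\frac12\sum_{t=1}^8\operatorname{dist}(c(t),K_t)+|c(9)-\gamma|,\qquad \beta=\sum_{t=1}^8\chi(c(t))\le8\varepsilon_0 .$$
For a nonstandard block put $L=1$ and $\beta=0$. Every block $I=\{t_1,\dots,t_2\}$ then satisfies
$$\Sigma(I)\le kX(t_1)-kX(t_2+1)-L+\eta\beta . \tag{19}$$
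For a nonstandard block this follows from $\Sigma(I)\le-72$ and (16). For a standard block, add (14) and (15) over its periods and use (6). Here $\pi(1)=\pi(10)=k$ and $\sum_{t=1}^9p_t=511$, and the constant term is
$$511+\sum_{t=1}^8h_t+H-1023\gamma=900 .$$
If $L=0$, equality holds in (19).

### 3.5. Proof of Part (a)

Suppose that $\mathcal M$ halts. Take a walk whose output has $r_1=0<r_2$, close it with the return edge, and repeat it periodically. Attach to each visit the vector $r$ given by (11), resetting $r=0$ at $v_-$. For a visit $(v,r)$ put
$$D_1=B^v_1,\qquad D_{2i}=B^v_{2i}+r_i/\alpha_{2i},\qquad D_{2i+1}=B^v_{2i+1}-r_i/\alpha_{2i}.$$
A minus superscript refers to the previous visit, whose vertex is $u$.

We have $B^v_j/2\le D_j\le3B^v_j/2$ and $D_j\ge\theta D_j^-$. Indeed, $D_j=\theta D_j^-$ for the pairs covered by (13). In all other cases $B^v_j\ge B^u_j/2$.

Put $s_j=D_1+\dots+D_j$ for $j\le7$, and
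$$s_8=\bar s-\sum_{j=1}^7\alpha_j(s_j-\nu s_j^-). \tag{20}$$
Then $s_j\in F_j$ for $j\le7$. Also $s_8\in F_8$, because $\sum_i(r_i-\nu r_i^-)$ equals $\iota(u,v)$ on an edge of $G$ and has modulus at most $\varepsilon_0$ on the return edge.

Suppose that $X_j(0)=\theta D_j^-$ for $j\le7$ and $S_8(0)=\gamma$. Use the following controls.

- In period 0, take $Y=X$ and $Z_j=(D_j-\theta D_j^-)/2$ for $j\le7$.
- In periods $t=1,\dots,8$, take $Z_j=0$ for $j\le7$, and $Y_j=X_j$ for $j\le\min\{7,9-t\}$. Take $Y_8(1)=(s_8-s_7)/2$, and let all other coordinates of $Y$ vanish.
- In each period, spend all remaining labor on building type 8.

The first two items use less than $0.6$ units of labor per period, and $0<Y_8(1)<0.2<X_8(1)$. So these controls are feasible.

They give $X_j(t)=2^{-t}D_j$ for $j\le7$ and $1\le t\le9$, and they satisfy (9). By (7) and (8), $\delta(t)=0$ for $0\le t\le8$. Since $\rho_j+\nu\alpha_j=\alpha_j$, comparison of (10) with (20) gives $S_8(9)=\gamma$.

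The construction can therefore be repeated for the next visit, and it defines a periodic program. Being periodic, this program satisfies (16). All its blocks are standard with $L=0$. At the visit to $v_+$,
$$c(5)-c^*=r_2/(32\alpha_4)\in(0,\varepsilon_0),$$
so $\beta>0$. Summing the equalities (19) over one cycle proves (a).

### 3.6. Proof of Parts (b) and (c)

Consider any program satisfying (16). All constants implicit in $O(\cdot)$ depend only on $N$.

*Step 1: consumption reveals the stocks.* In a standard block, define $s_1,\dots,s_8$ by (9). By (7) and (8), $Z_i(t)=O(L)$ for $i\le7$ and $1\le t\le8$. For $j\le7$ and $t=9-j$ we have $l_j<q_t/p_t<l_{j+1}$, so (7) gives $c(t)=S_j(t)+O(L)$. Similarly, $c(9)=S_8(9)+O(L)$. Hence
$$\begin{gathered}S_j(t)=2^{-t}s_j+O(L)\quad(j\le7,\ 1\le t\le9),\\ S_8(9)=\gamma+O(L),\qquad \operatorname{dist}(s_j,F_j)=O(L)\quad(j\le8).\end{gathered} \tag{21}$$

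Suppose that the preceding block is also standard. Mark its quantities with a minus superscript and put $\Lambda=L^-+L$. Substituting (21) into (10) and into the inequality $X_j(1)\ge X_j(0)/2$, we obtain
$$s_8+\sum_{j=1}^7\alpha_j(s_j-\nu s_j^-)=\bar s+O(\Lambda), \tag{22}$$
$$s_j-s_{j-1}\ge\theta(s_j^--s_{j-1}^-)-O(\Lambda)\qquad(2\le j\le7). \tag{23}$$

Let $C_1\ge1$ bound the constants in (21)–(23). Call a block *regular* if it and its predecessor are standard and $C_1\Lambda\le\varepsilon_0$. The first block is irregular. Every other irregular block has $L^-+L>\varepsilon_0/C_1$. Hence any initial sequence of blocks, with total loss $\sum L$, contains at most
$$1+\frac{2C_1}{\varepsilon_0}\sum L \tag{24}$$
irregular blocks.

*Step 2: regular blocks follow the graph.* Consider a regular block. For $j\le7$, choose points of $F_j$ nearest to $s_j$ and to $s_j^-$, and let $v_j$ and $u_j$ be their vertices. Choose a point of $F_8$ nearest to $s_8$, and let $(u,v)$ be an edge defining it, possibly the return edge. Then $|s_j-m_{v_j}|\le8\varepsilon$ and $|s_j^--m_{u_j}|\le8\varepsilon$. By (22),
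$$\Big|\sum_{j=1}^7\alpha_j\big[(m_{v_j}-m_v)-\nu(m_{u_j}-m_u)\big]\Big|\le200\varepsilon<\omega^{V+1}. \tag{25}$$

The sum in (25) equals $\sum_{i=1}^V(P_i-\nu Q_i)\omega^i$, where
$$P_i=\sum_j\alpha_j(\mathbf 1_{v_j=i}-\mathbf 1_{v=i}),\qquad Q_i=\sum_j\alpha_j(\mathbf 1_{u_j=i}-\mathbf 1_{u=i}).$$
The nonzero terms of each $P_i$ have one sign, so either $P_i=0$ or $0.9<|P_i|<8$. The same holds for $Q_i$.

Suppose that some pair $(P_i,Q_i)$ is nonzero, and take the least such $i$. The sum then has modulus at least $\omega^i(0.9\nu-10\omega)>\omega^{V+1}$, contrary to (25). Thus $P_v=Q_u=0$, which means that $v_j=v$ and $u_j=u$ for all $j$.

We say that the block *visits* $v$. The vertices $v$ and $u$ are determined by $s_1$ and $s_1^-$, respectively. So consecutive regular blocks trace a walk in $G$ with the return edge added.

*Step 3: regular blocks follow the recursion.* In a regular block put
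$$r_i=\alpha_{2i}(s_{2i}-s^v_{2i}),\qquad r_i^-=\alpha_{2i}(s_{2i}^--s^u_{2i}).$$
By Step 2, $\operatorname{dist}(r_i,J_i(v))=O(L)$. For odd $j$, we have $s_j=s^v_j+O(L)$ and $s_j^-=s^u_j+O(L^-)$.

Suppose that $(u,v)$ is an edge of $G$. Then (22) gives
$$\sum_ir_i=\nu\sum_ir_i^-+\iota(u,v)+O(\Lambda).$$
Let $i\ne\phi(v)$. By (13), inequality (23) with $j=2i$ gives $r_i\ge\theta r_i^--O(\Lambda)$. With $j=2i+1$ it gives $r_i\le\theta r_i^-+O(\Lambda)$. Therefore
$$r=A_{\phi(v)}r^-+\iota(u,v)e(\phi(v))+O(\Lambda). \tag{26}$$

Next suppose that $\chi(c(t))>0$ in a regular block. Then $32c(t)$ is within $8\varepsilon$ of $m_{v_+}$. But $c(1)>0.001$, and $2^tc(t)$ is within $8\varepsilon$ of $m_v$ for $2\le t\le8$. This forces $t=5$ and $v=v_+$. So a regular block has $\beta=0$ unless it visits $v_+$, and in that case $\beta\le(r_2)^+$.

*Step 4: proof of (b).* Suppose that $\mathcal M$ does not halt, and consider an initial sequence of blocks. Each maximal run of regular blocks is preceded by an irregular block. By (24), the irregular blocks and the first visits to $v_+$ in these runs have total bonus at most
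$$16\varepsilon_0+32C_1\sum L .$$

Every later visit to $v_+$ in a run ends a walk in $G$ from $v_-$ that lies within the run. Let $\widehat r$ be the output of that walk. Let $\mathcal L$ be the total loss of its blocks, including the one that visits $v_-$.

At $v_-$ we have $r=O(\mathcal L)$. The maps $A_i$ are contractions, so (26) gives $r=\widehat r+O(\mathcal L)$ at $v_+$, with a constant independent of the length of the walk. Also $r_1=O(\mathcal L)$ there, because $J_1(v_+)=\{0\}$. By Lemma 2,
$$r_2\le|\widehat r_1|+O(\mathcal L)=O(\mathcal L).$$
The bonus of this visit is therefore $O(\mathcal L)$.

These walks occupy disjoint sets of blocks. Hence
$$\sum\beta\le1+C_2\sum L$$
for an integer $C_2\ge32C_1$ that depends only on $N$. Losses, bonuses and regularity do not depend on $\eta$. We now fix $\eta=1/C_2$ for all Turing machines.

Sum (19) over the complete blocks, and apply (17) to the final stretch without peaks. If $t_0$ is the first peak, we obtain
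$$\Sigma(\{t_0+1,\dots,T\})\le5\qquad\text{for all }T>t_0. \tag{27}$$
Inequality (17) covers the periods up to $t_0$, and also programs without peaks. This proves (b).

*Step 5: proof of (c).* In a regular block, Step 2 and $B^v_j\ge10\varepsilon_0$ give $s_j-s_{j-1}\ge6\varepsilon_0$ for $j\le7$, where $s_0=0$. By (21), $X_j(1)\ge\varepsilon_0$ for $j\le7$, and $X_8(9)\ge\varepsilon_0$.

So if some stock tends to zero, only finitely many blocks are regular. By (24), every initial sequence of blocks then satisfies $\sum\beta\le C+16C_1\sum L$, where $C$ depends on the program. Since $16C_1\eta\le1$, inequalities (17) and (19) give (3). This completes the proof of Lemma 1. □

## 4. Optimal Programs

As in [8], a program with consumption $c(t)$ is *optimal* if
$$\limsup_{T\to\infty}\sum_{t=0}^{T-1}\big(w(c(t))-w(c'(t))\big)\ge0$$
for the consumption $c'(t)$ of every program with the same initial stock. It is *weakly maximal* if, for each $T$, it maximizes the utility of the first $T$ periods among programs with the same initial stock and terminal stock at least $x(T)$.

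Put $\widehat x=e(8)/3$. The *golden-rule program* $x(t)=y(t)=\widehat x$ is a Stiglitz production program.

**Theorem 4.** *Take the technology and the utility $w_{\mathcal M}$ constructed above.*

*(i) If $\mathcal M$ does not halt, the golden-rule program is good, weakly maximal and optimal. It is the only optimal program from $\widehat x$.*

*(ii) If $\mathcal M$ halts, no Stiglitz production program is optimal, whatever its initial stock.*

**Proof.** By Theorem 1, a bad program cannot be optimal. So (ii) follows from Theorem 3.

Suppose that $\mathcal M$ does not halt. Then $\mu=100$ and the golden-rule program is good. Consider any program from $\widehat x$, and put $\Sigma_T=\Sigma(\{0,\dots,T-1\})$. Since $kX(0)=4/3$, condition (16) holds.

Suppose first that a peak occurs before time $T$. Insert three golden-rule periods at the beginning, which does not change the sum. Let $t_0$ be the first peak of the new program. The inserted periods are not low, so (18) shows that $t_0\ge11$ and that the eight periods before $t_0$ are low. One of the three periods before these is also low, since $0.32(1+\frac12+\frac14)>0.55$. By (17) and (27),
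$$\Sigma_T\le-72+5=-67. \tag{28}$$

Suppose next that no peak occurs before time $T$. Put
$$\lambda(t)=\big[c(t)-\tfrac13-w(c(t))+100\big]+\tfrac13\big[1+kX(t)-kX(t+1)-3c(t)\big].$$
The first bracket is at least $(1/3-c(t))^+$ by the definition of $w$. The second is nonnegative by (5). We have
$$\Sigma_T=\tfrac13\big(\tfrac43-kX(T)\big)-\sum_{t=0}^{T-1}\lambda(t). \tag{29}$$

Every finite program extends to an infinite one. Thus (28) and (29) show that $x(T)\ge\widehat x$ implies $\Sigma_T\le0$. This is weak maximality.

It remains to show that $\limsup_T\Sigma_T<0$ for every program from $\widehat x$ other than the golden-rule program. This follows from (28) if the program has a peak. It follows from (29) if there is no peak and $\sum_t\lambda(t)=\infty$.

In the remaining case $\lambda(t)\to0$, so $\liminf_tc(t)\ge1/3$. Since $kX(t)\ge4c(t)$, (29) gives
$$\limsup_T\Sigma_T\le-\sum_{t=0}^\infty\lambda(t).$$
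The right-hand side is negative unless equality holds in (5) in every period. Such equality forces full employment, $Y=X$, and $X_i=0$ for $i\le7$. Then
$$X_8(t+1)=X_8(t)/2+(1-X_8(t))/4,$$
so $X_8(t)=1/3$ for all $t$. This is the golden-rule program. □

## 5. Conclusions

The inequalities (1) of [8] are sufficient for the existence of good Stiglitz production programs. We have shown that no decidable condition on the technology and the utility is both necessary and sufficient. This holds for rational piecewise linear utilities and one fixed eight-type technology that satisfies (1) up to an arbitrarily small error. For that technology, the existence of an optimal Stiglitz production program from the golden-rule stock is also undecidable.

The long-run cost $\mu-\mu_\sigma$ of building one type can be computed to any accuracy, but no algorithm can decide whether it is zero. We do not know whether eight types can be reduced to two, or whether the utilities can be taken uniformly close to a concave function.

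## References

1. Robinson, J. *Exercises in Economic Analysis*; MacMillan: London, UK, 1960.
2. Solow, R.M. Substitution and fixed proportions in the theory of capital. *Rev. Econ. Stud.* **1962**, *29*, 207–218.
3. Srinivasan, T.N. Investment criteria and choice of techniques of production. *Yale Econ. Essays* **1962**, *1*, 58–115.
4. Stiglitz, J.E. A note on technical choice under full employment in a socialist economy. *Econ. J.* **1968**, *78*, 603–609.
5. Khan, M.A.; Mitra, T. On choice of technique in the Robinson–Solow–Srinivasan model. *Int. J. Econ. Theory* **2005**, *1*, 83–110.
6. Zaslavski, A.J. Good programs in the RSS model with a nonconcave utility function. *J. Ind. Manag. Optim.* **2006**, *2*, 399–423.
7. Zaslavski, A.J. *Turnpike Theory for the Robinson–Solow–Srinivasan Model*; Springer: Cham, Switzerland, 2020.
8. Zaslavski, A.J. An optimal control problem related to the RSS model. *Mathematics* **2023**, *11*, 3762.
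9. Boldrin, M.; Montrucchio, L. On the indeterminacy of capital accumulation paths. *J. Econ. Theory* **1986**, *40*, 26–39.
10. Chandra, S.; Chandra, T.D. *Undecidability in Macroeconomics*; Technical Report 93-1340; Cornell University: Ithaca, NY, USA, 1993.
11. Blondel, V.D.; Tsitsiklis, J.N. A survey of computational complexity results in systems and control. *Automatica* **2000**, *36*, 1249–1274.
12. Fijalkow, N.; Ouaknine, J.; Pouly, A.; Sousa-Pinto, J.; Worrell, J. On the decidability of reachability in linear time-invariant systems. *arXiv* **2018**, arXiv:1802.06575.
13. Löfberg, J. The global asymptotic stability problem for linear MPC is undecidable. *arXiv* **2026**, arXiv:2609.09930.
14. Gale, D. On optimal development in a multi-sector economy. *Rev. Econ. Stud.* **1967**, *34*, 1–18.
15. Brock, W.A. On existence of weakly maximal programmes in a multi-sector economy. *Rev. Econ. Stud.* **1970**, *37*, 275–280.
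16. Post, E.L. Formal reductions of the general combinatorial decision problem. *Amer. J. Math.* **1943**, *65*, 197–215.
17. Paterson, M.S. Unsolvability in 3 × 3 matrices. *Stud. Appl. Math.* **1970**, *49*, 105–107.
18. Madani, O.; Hanks, S.; Condon, A. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.* **2003**, *147*, 5–34.
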